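# Work-Depth Tradeoffs and Output-Linear Reporting with Augmented Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Planar range, segment and rectangle queries can be answered by sweeping a line over the input and keeping every version of a persistent ordered map. Sun and Blelloch parallelized this approach using augmented maps. Their work-efficient construction has depth $n^\epsilon$, and three of their structures spend $k\log(n/k+1)$ time to list $k$ answers. We determine how far these two overheads can be reduced.

The first is inherent in their interface. If an algorithm creates maps only through that interface, and each call is charged its stated cost, then depth $D$ requires $\Omega(n\log^2 n/\log D)$ work. This is tight for $\log^4 n\le D\le n$. It remains true with logarithmic-cost splitting and concatenation, and with unions that are cheaper on lightly interleaved inputs.

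The second can be removed. We give purely functional sequences that are concatenated in $O(1)$ worst-case time and list, in order, the $k$ items above a query threshold in $O(1+k)$ time. Used as augmented values, they give linear-space search trees with $O(\log n)$ split and join, optimal-work union, and $O(\log n+k)$ three-sided and top-$k$ queries.

## 1 Introduction

A range query asks for the input points inside a rectangle. A segment query asks for the input segments crossing a vertical segment, and a rectangle query for the input rectangles containing a point. Sun and Blelloch [20] express all three with *augmented maps*, which are ordered maps that maintain an associative sum of their entries. Their sweepline algorithms store one such map, called a *prefix structure*, at each event point.

Their main theorem and its corollary build all prefix structures in $O(\epsilon^{-1}n\log n)$ work and $\tilde O(n^\epsilon)$ depth. They observe that their method loses work-efficiency at polylogarithmic depth. Ordinary prefix sums suffer no such loss, so one might expect a better arrangement of the calls to avoid it.

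We prove that no arrangement does. The bound holds for any program that assembles new maps from contiguous pieces of old ones and pays $\log(1+\ell)$ for a piece of length $\ell$. This covers every map-producing function in [20]. It does not cover algorithms that create tree nodes directly, or that join two trees for the difference of their heights.

The second overhead comes from threshold queries. A tree augmented with maxima walks down to each answer, which costs $k\log(n/k+1)$. Storing a leftist heap at each node avoids the walk, but makes the combine function logarithmic and slows the updates. We obtain both constant-time combining and output-linear reporting. The construction runs an unbounded hierarchy of background computations, and uses the moves of the Towers of Hanoi to reach the next one in constant time without mutation.

Table 1 lists the consequences. Appendix A applies the same structure to priority queues and dynamic trees. Appendix B proves two limits on what augmentation can do. All our results are theoretical.

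| Problem | Previous bound [20, 21] | This paper |
|---|---|---|
| Prefix structures, depth $\tilde O(n^\epsilon)$ | $O(\epsilon^{-1}n\log n)$ | $\Omega(\epsilon^{-1}n\log n)$ |
| Prefix structures, polylog depth | $O(n\log^2 n)$ | $\Theta(n\log^2 n/\log\log n)$ |
| Range query, sweepline | $O(\log n+k\log(\frac nk+1))$ | $O(\log n+k)$ |
| Rectangle query, sweepline | $O(\log n+k\log(\frac nk+1))$ | $O(\log n+k)$ |
| Rectangle query, tree | $O(\log^2 n+k\log(\frac nk+1))$ | $O(\log^2 n+k)$ |
| Threshold filter on a map | $O(1+k\log(\frac nk+1))$ | $O(1+k)$ |

**Table 1: Work bounds.** The lower bounds are in the model of Section 4. The second row is attained at depth $O(\log^4 n)$. The faster queries leave the asymptotic construction cost and space unchanged.

## 2 Related Work

Size-depth tradeoffs for prefix circuits with unit-cost gates were studied by Snir [19]. In our setting the cost of a gate depends on its operands. Outside our model, the array-of-trees of Atallah, Goodrich and Kosaraju [2] builds all versions of a fixed tree skeleton in parallel, node by node.

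Our hard input is the bit-reversal order, familiar from Wilber's search tree bounds [22]. Bille et al. [3] recently used successive versions of an edited string to separate LZ77 from grammars. Our argument over many scales was suggested by the depth-weight tradeoff for trees on a line due to Dinitz, Elkin and Solomon [9].

For static range and rectangle reporting, $O(\log n+k)$ query time is classical [8]. McCreight's priority search tree [16] achieves it for three-sided queries under insertions and deletions. Its rotations take logarithmic time, so the usual split algorithm takes $O(\log^2 n)$. Join-based augmented trees [21] have logarithmic split and optimal union, but the slower query. We know of no earlier structure that has all these bounds together.

Frederickson [11] selects the $k$ highest items of a heap in $O(k)$ time. To exploit this, Eppstein [10] builds shared heaps for all root paths of a given tree offline. Brodal and Jørgensen [5] give a partially persistent heap with constant amortized insertion time. For heaps with constant-time insertion and meld, Sandlund and Zhang [18] obtain selection in $O(k\log(n/k))$ time. We obtain $O(k)$, although their heaps support decrease-key and ours do not.

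We borrow structural bootstrapping from [6, 7], and the charging of search to output from filtering search [8]. Running each level at half the rate of the previous one is the recursive slowdown of Kaplan and Tarjan [14].

## 3 Preliminaries

**Notation.** Logarithms are in base 2. We write $n$ for the input size and $k$ for the output size. Keys and priorities are compared in constant time, and arithmetic on counters takes constant time.

**Parallel Cost Model.** Work is the total cost of a computation and depth is the length of its longest dependency chain. A map can be used only after the call creating it has returned.

**Persistence.** A *purely functional* structure consists of immutable records of constant size. We use neither lazy evaluation nor memoization, so worst-case bounds apply to every version.

**Sweepline Algorithms.** A sweep processes a known sequence of events, each updating an ordered map. The task is to produce the map after every event.

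**The Augmented Map.** A base function $g$ converts an entry to an augmented value, and an associative combine function $f$ adds two such values. Each tree node stores the sum of its subtree in key order. When $f$ and $g$ take constant time, the following bounds hold [21].

- Insert, Delete, UpTo, Range, Split and Join2 (concatenation of maps) take $O(\log n)$ work. So do ALeft and ARange, which return the sum over a key prefix or a key range.
- Union, Intersect and Difference on sizes $a\ge b\ge1$ take $O(b\log(a/b+1))$ work and $O(\log^2 (a+1))$ depth.
- Build takes $O(n\log n)$ work and $O(\log n)$ depth. On sorted input the work is $O(n)$.

**Heaps.** All heaps are max-heaps. Leftist heaps are binary heap-ordered trees with purely functional meld and delete-max in $O(\log n)$ worst-case time [17]. The $k$ highest items of a heap-ordered tree of constant degree can be found in $O(k)$ time, using scratch memory and leaving the tree unchanged [11, 13].

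The *Cartesian tree* of a sequence is a heap-ordered binary tree whose in-order traversal is the sequence. A pruned traversal lists the items above a threshold, in order, in $O(1+k)$ time.

## 4 A Lower Bound for Prefix Structures

**Splicing Programs.** A *splicing program* creates each map as a concatenation of *pieces*. A piece is a single entry, or a run of consecutive entries of an earlier map. A piece of length $\ell$ costs $\log(1+\ell)$. A map may use any number of sources, and the program may be tailored to its input.

The *round* of a map is one plus the largest round of its sources, or one if it has none. Since $\log(1+\ell)$ is subadditive, pieces of total length $L$ cost at least $\log(1+L)$.

Every map-producing function in Section 3 can be simulated within a constant factor of its stated work.

- A union of sizes $a\ge b\ge 1$ consists of at most $b$ single entries and $b+1$ runs of the larger map. By concavity its cost is $O(b\log(a/b+1))$.
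- The same bound covers Intersect, Difference, Insert and Delete.
- UpTo, Range, Split and Join2 use $O(1)$ pieces, and Build uses single entries.

An algorithm of depth $D$ therefore gives a program with at most $D$ rounds.

**The Input.** Let $N=2^h\ge4$ and $n=3N$. Each position $x\in\{0,\dots,N-1\}$ owns the keys $3x,3x+1,3x+2$. The sweep first inserts all keys of the forms $3x$ and $3x+2$. Then, at time $t=0,\dots,N-1$, it inserts $3x+1$, where $x$ is the $h$-bit reversal of $t$. Let $S_t$ be the map after time $t$. Points, horizontal segments or rectangles that start in this order realize the sweep.

A *block* of width $w$ is the set of keys owned by an aligned interval of $w$ positions, where $w$ is a power of two. Any two blocks are nested or disjoint. A block $B$ of width $w$ receives a key once every $N/w$ time steps, so

$$S_t\cap B=S_{t'}\cap B\quad\Longrightarrow\quad |t-t'|<N/w. \tag{1}$$

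With few rounds, many states of a block must be built no later than all states close to them in time. The following lemma quantifies this.

**Lemma 1.** *Let $d,\delta$ be powers of two with $4d\delta\le N$, and let $\rho:\{0,\dots,N-1\}\to\{1,\dots,d\}$. There are pairs $(t_i,\Delta_i)$, each $\Delta_i$ a power of two in $[\delta,2d\delta]$, such that*

1. *$\rho(t)\ge\rho(t_i)$ whenever $|t-t_i|<\Delta_i$;*
2. *the intervals $(t_i-\Delta_i,t_i+\Delta_i)$ are disjoint;*
3. *$\sum_i\Delta_i\ge N/32$.*

*Proof.* Put $R=2d\delta$ and consider the $N/(2R)$ centers $c=R,3R,\dots,N-R$. For a center $c$ and an integer $0\le r<R$, let $\mu(r)=\min\{\rho(t):|t-c|\le r\}$. This function is nonincreasing, so it divides $[0,R)$ into at most $d$ maximal ranges $[r,r')$ on which it is constant.

For such a range, one of the times $t=c\pm r$ has $\rho(t)=\mu(r)$. With $\ell=r'-r$, this time minimizes $\rho$ on $(t-\ell,t+\ell)$. Keep the ranges with $\ell\ge\delta$. Their total length is at least $R-d\delta=R/2$ per center.

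The interval $(t-\ell,t+\ell)$ contains $c+(r,r')$ or $c-(r,r')$, and these smaller intervals are disjoint over all ranges and centers. Hence the kept intervals cover length at least $N/4$.

Take a minimal subfamily with the same union and sort it. Its odd-numbered members are disjoint, and so are its even-numbered members. One of the two classes has $\sum2\ell\ge N/8$. Round each $\ell$ in that class down to a power of two. ∎

**Theorem 1.** *For $2\le d\le n$, every splicing program that produces $S_0,\dots,S_{N-1}$ in at most $d$ rounds has cost $\Omega(n\log^2n/\log d)$.*

*Proof.* Round $d$ up to a power of two. Each $S_t$ alone costs at least $\log N$, which proves the claim when $8d>\sqrt N$. Otherwise put

$$J=\left\lfloor\frac{\log N}{2\log(8d)}\right\rfloor\ge1,\qquad W_j=\frac{N}{(8d)^j},$$

so that $W_J\ge\sqrt N$. For a block $B$, let $\rho(B,t)$ be the smallest round of a map $C$ with $C\cap B=S_t\cap B$. We mark places where such contents first appear, and show that many of the marks must be paid for separately.

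**Marking.** For each *scale* $j=0,\dots,J-1$ and each block $I$ of width $W_j$, apply Lemma 1 to $\rho(I,\cdot)$ with $\delta=4N/W_j$. Its hypothesis holds because $W_j\ge8d\sqrt N\ge16d$.

Each resulting pair $(t,\Delta)$ defines a *group*, consisting of all blocks $B\subset I$ of width $N/\Delta$. This width lies in $[W_{j+1},W_j/4]$, and the group has $W_j\Delta/N\ge4$ members. Fix for the group a map $C^*$ of round $\rho(I,t)$ with $C^*\cap I=S_t\cap I$. Every member satisfies $\rho(B,t)\le\rho(I,t)$.

- If equality holds, create the *late* mark $(C^*,B)$.
- Otherwise create the *early* mark $(C,B)$, for some map $C$ of round $\rho(B,t)$ with $C\cap B=S_t\cap B$.

If a group has exactly one late mark, erase that mark. The number of marks left at each scale is at least

$$\frac34\cdot\frac N{W_j}\cdot\frac{W_j}{N}\cdot\frac N{32}\ge\frac N{64}.$$

**(a) For a mark $(C,B)$, no single piece of $C$ contains $C\cap B$.** The set $C\cap B$ includes the smallest and the largest key of $B$. If it lay in one piece, the source of that piece would have the same intersection with $B$. That source has a smaller round than $C$, whose round is $\rho(B,t)$. This contradicts the definition of $\rho$.

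**(b) Marks of one scale on one map have disjoint blocks.** Suppose instead that their blocks satisfy $B\subseteq B'$. They then come from the same $I$ and from different pairs $(t,\Delta)$ and $(t',\Delta')$. Now $S_t\cap B=C\cap B=S_{t'}\cap B$, so (1) gives $|t-t'|<\Delta$. This contradicts the disjointness in Lemma 1.

Different scales use different widths, so all the marks we counted are distinct.

**(c) In the containment forest of the marks on a map, no mark has exactly one child.** Let $(C,B)$ be a mark arising from $I$ and $(t,\Delta)$. Let $(C,B')$ be any mark with $B\subsetneq B'$. By (b) it belongs to a scale with wider blocks, so $I\subseteq B'$. Also $C\cap B'=S_{t'}\cap B'$ for some $t'$, and (1), applied to $B$, gives $|t-t'|<\Delta$. Therefore

$$\rho(B,t)=\operatorname{round}(C)\ge\rho(I,t')\ge\rho(I,t).$$

So $(C,B)$ is late, and its group has another late mark $(C,B'')$ on the same map. The marked blocks of $C$ that strictly contain $B$ are exactly those that contain $I$, and the same holds for $B''$. The two marks thus have the same parent.

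**Charging.** By (c), at least half of all marks are leaves of their forests, so there are at least $JN/128$ leaves. Leaves on one map have disjoint blocks. A piece meets at most two of them, since a piece meeting three would contain the middle one, against (a).

The pieces meeting a leaf have total length at least $\sqrt N$, so they cost at least $\frac12\log N$. The program therefore costs at least $JN\log N/512=\Omega(n\log^2n/\log d)$. ∎

**Corollary 1.** *Consider algorithms that create maps only through the functions of Section 3 and are charged their stated work. For $\log^4n\le D\le n$, the optimal worst-case work to build the prefix structures of $n$ insertions in depth $O(D)$ is $\Theta(n\log^2n/\log D)$. Work $O(n\log n)$ requires depth $n^{\Omega(1)}$.*

*Proof.* The lower bounds follow from Theorem 1, padding the input with further events when necessary. For the upper bound, use the recursion of Sun and Blelloch with $b$ parts per step. It builds a map for each part, unites these in turn with the preceding prefix, and recurses on the parts in parallel. Each of its $O(\log_b n)$ levels takes $O(n\log n)$ work and $O(b\log^2n)$ depth. Take $b=\lceil D/\log^3n\rceil$. ∎

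## 5 Reporting with a Constant-Time Combine Function

We now represent sequences of items with priorities. The query Report$(\tau)$ lists, in sequence order, the items of priority at least $\tau$. We first allow only Push, which appends one item, and call this structure a *stack*. We then add concatenation.

### 5.1 The Stack

Number the items $1,2,\dots$ in push order, and break ties in priority by these numbers.

**Nodes.** For each *level* $r\ge0$ and each $j\ge1$ we define two nodes. Put $j^-=\max(0,\lfloor j/8\rfloor-2)$.

- The *chunk* $X(r,j)$ covers items $(j-1)8^r+1,\dots,j8^r$. For $r\ge1$ its children are $X(r-1,8j-7),\dots,X(r-1,8j)$.
- The *prefix* $P(r,j)$ covers items $1,\dots,j8^r$. Its children are $P(r+1,j^-)$, omitted if $j^-=0$, followed by $X(r,8j^-+1),\dots,X(r,j)$.

Since $1\le j-8j^-\le23$, an internal node has at most 24 children, and they partition its items in order. A stack of $m$ items holds a pointer to $P(0,m)$.

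**Digests.** A node of level $r$ stores a *digest*: its $2^r$ highest items as a Cartesian tree, together with the lowest priority among them, called the *cutoff*.

For a prefix these items all occur in the children's digests, and we find them by sorting. For a chunk of level $r\ge1$, start with the list of its children. Repeatedly keep the at most $2^r$ listed chunks with the highest maxima and replace them by their children. At level 0, keep the $2^r$ highest items. A discarded chunk has its maximum below $2^r$ other items, so no required item is lost.

The sorting takes $O((r+1)^22^r)$ time. Even the naive Cartesian tree construction takes only $O(4^r)$.

**Heaps.** Each node also stores a binary heap-ordered tree containing each of its items once. A chunk stores the meld of its children's leftist heaps. A prefix of level $r$ maintains the invariant that heap nodes of depth less than $r$ have at most one child, the root having depth 0.

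To build the heap of $P(r,j)$, let $H$ be the heap of its prefix child, or the empty tree if there is none. Let $G$ be the meld of the heaps of its chunk children. Remove the higher of the roots of $H$ and $G$, and do this $r+1$ times in total. A removal from $G$ is a leftist deletion. A removal from $H$ takes constant time and leaves a single tree, by the invariant at level $r+1$.

Link the removed items into a path, and attach the remainders of $H$ and $G$ to its last node. This preserves heap order, establishes the invariant, and takes $O((r+1)^2)$ time.

**Answering Queries.** Report$(\tau)$ starts at $P(0,m)$. If the current node is a level-0 chunk or has cutoff below $\tau$, its digest contains all its answers, and we list them from there. Otherwise we *open* the node and visit its children in order.

An opened node of level $r$ contains at least $2^r$ answers. The tree below $P(0,m)$ has at most one prefix per level, and its chunks of any one level are disjoint. Thus at most $\sum_r2k/2^r\le4k$ nodes are opened. The visited nodes that are not opened cover disjoint items, so the query takes $O(1+k)$ time.

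**Scheduling.** Let *task* $(r,j)$ build $X(r,j)$ and then $P(r,j)$ from their children. It is a purely functional computation of at most $c\,4^r$ steps, for an absolute constant $c$. By keeping its call stack as an immutable list, we can suspend it and resume any saved state in constant time.

Each level has a *worker*. Worker $r\ge1$ is activated at the pushes $m\equiv2^{r-1}\pmod{2^r}$, so each push activates exactly one of these workers. It is activated $4^r$ times strictly between pushes $(j+1)8^r$ and $(j+2)8^r$, and at each of these activations it performs $c$ steps of task $(r,j)$. Before its first task it only counts activations. Worker 0 performs all of task $(0,m)$ at the end of push $m$.

Every task $(r,j)$ therefore finishes at a push in $[j8^r,(j+2)8^r)$. Its inputs are ready when it starts:

1. The required chunks of level $r$ with index below $j$ come from earlier tasks of the same worker.
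2. For $r\ge1$, the required chunks of level $r-1$ finish before push $(8j+2)8^{r-1}\le(j+1)8^r$.
3. For $j^-\ge1$, the node $P(r+1,j^-)$ finishes before push $(j^-+2)8^{r+1}\le j8^r$.

Each worker keeps a *log* of the results of its last 24 tasks. When task $(r,j)$ starts, level $r-1$ has finished no index above $8j+15$, and level $r+1$ none above $j^-+3$. All inputs are thus still in the logs of workers $r-1$, $r$ and $r+1$.

The record of a worker holds its counters, its suspended task, its log, and a copy of the log of the level below. An activation of worker $r$ reads the log of worker $r+1$, performs its steps, and refreshes the copy held by worker $r+1$. It needs only these two records.

**Reaching the Workers.** It remains to find and replace the two records in constant time. Treat the record of worker $r\ge1$ as disk $r$ in the Towers of Hanoi, and store the three pegs as immutable lists. Initially all disks are on the first peg, with disk 1 on top. Each push makes one move of the standard solution.

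We use two classical facts [12]. First, move $m$ moves the disk $r$ with $m\equiv2^{r-1}\pmod{2^r}$. Second, odd moves advance disk 1 cyclically, and each even move is the only legal move of another disk. So the required worker is on top of a peg and is found in constant time.

The standard transfer of $r+1$ disks moves the top $r$ disks off disk $r+1$, moves that disk, and moves the $r$ disks back onto it. Hence every move of disk $r$ either lifts it off disk $r+1$ or puts it onto disk $r+1$. While disk $r$ is lifted, disk $r+1$ is on top of a peg. Both records can then be replaced with $O(1)$ list operations.

Untouched disks are implicit: disk $r+1$ is created when disk $r$ is first lifted. Worker 0 is stored separately, and its neighbor, disk 1, is always on top of a peg. We have proved the following.

**Lemma 2.** *There is a purely functional stack with Push in $O(1)$ and Report in $O(1+k)$ worst-case time. Every version points to a binary heap-ordered tree containing each of its items once.*

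### 5.2 Concatenation

Following the bootstrapping method [6, 7], we represent a nonempty sequence as a pair $(e,Z)$. Here $e$ is an item of maximum priority, and $Z$ is a stack whose items are themselves pairs, each tagged *left* or *right*. The priority of a pair is that of its first component.

The pair represents the left-tagged sequences in reverse push order, then $e$, then the right-tagged sequences in push order. For $u=(e,Z)$ and $u'=(e',Z')$ define

$$\mathrm{Concat}(u,u')=\begin{cases}(e,\ \mathrm{Push}(Z,(u',\text{right})))&\text{if $e$ has priority at least that of $e'$,}\\ (e',\ \mathrm{Push}(Z',(u,\text{left})))&\text{otherwise.}\end{cases}$$

A singleton has an empty stack, and a special value represents the empty sequence.

**Theorem 2.** *Sequences have a deterministic, purely functional representation with singleton creation and Concat in $O(1)$ worst-case time. Report takes $O(1+k)$ worst-case time and lists its answers in sequence order. The $k$ highest items can be selected, in no particular order, in $O(1+k)$ time.*

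*Proof.* Concat makes one comparison and one Push, and it preserves the stated meaning of a pair.

To report from $(e,Z)$, stop if $e$ is below the threshold. Otherwise report from $Z$. Recurse on the returned left-tagged pairs in reverse order, output $e$, and recurse on the returned right-tagged pairs. A pair that is not returned contains no answer. Each returned pair contributes its own first component, so Lemma 2 gives total time $O(1+k)$.

For selection, view each occurrence of a pair as a tree node holding its first component. Its children are its at most two children in the heap of the stack containing it, and the root of the heap of its own stack. This is a ternary heap-ordered tree with one node per item of the sequence, and children are found in constant time. Apply heap selection. ∎

## 6 2D Range and Rectangle Queries

Give each map entry a priority. Take sequences as augmented values, singleton creation as $g$, and Concat as $f$. The function $f$ is associative on the represented sequences, in the same sense that Union is associative on the sets represented by trees.

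**Corollary 2.** *These augmented maps use $O(n)$ space and retain all bounds of Section 3. Given a key range, they report the $k$ entries of priority at least $\tau$ in key order, or select the $k$ highest entries, in $O(\log n+k)$ time. Filtering a whole map by a threshold takes $O(1+k)$ work and $O(\log^2n)$ depth.*

*Proof.* Both $f$ and $g$ take constant time. The value at a tree node adds $O(1)$ records to those reachable from its children, which gives the space bound. A range query calls ARange and applies Theorem 2 to the result.

To filter, report from the value at the root and build a map from the sorted output. That value arises from an expression of Concat calls of depth $O(\log n)$. Its stacks therefore have $O(\log n)$ items each and are nested $O(\log n)$ deep. Query each stack sequentially and run the recursive calls in parallel, once to count the answers and once to write them. ∎

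**Range Queries.** Sweep the points by $x$-coordinate. Key the inner map by $y$ and use $x$ as the priority. For a query $[x_L,x_R]\times[y_L,y_R]$, find the prefix structure at $x_R$ by binary search. Then report from the key range $[y_L,y_R]$ with threshold $x_L$. This takes $O(\log n+k)$ time.

**Rectangle Queries.** Key each rectangle by the lower end of its $y$-interval and use the upper end as its priority. The intervals containing $y_q$ are those with key at most $y_q$ and priority at least $y_q$.

The sweepline structure of [20] queries one inner map, so it now takes $O(\log n+k)$ time. Their two-level tree queries $O(\log n)$ inner maps with disjoint answers, so it takes $O(\log^2n+k)$. Only the inner augmentation has changed, and the construction bounds of [20] still apply.

## 7 Conclusion

Within the augmented map interface, the work-depth tradeoff of Sun and Blelloch's sweepline paradigm is optimal for all depths from $\log^4 n$ to $n$. Improving it requires assembling maps more cheaply than logarithmic-cost splicing allows. Their reporting overhead can be removed within the same interface by changing the augmented value. The constants in our construction are large, and we have not evaluated it in practice.

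## Appendix A: Priority Queues and Dynamic Trees

Suppose that unfolding the records of a purely functional container into a tree shows each stored item exactly once. Add to each record the concatenation of its own items with the sequences of the records it points to. This costs $O(1)$ per allocation, and the root then supports the queries of Theorem 2.

The queues of Brodal and Okasaki [6] have this form. They support insert, meld and find-max in $O(1)$ worst-case time, and delete-max in $O(\log n)$. We obtain a purely functional queue with the same bounds that also selects its $k$ highest items, without removing them, in $O(k)$ time.

Top trees [1] maintain a forest in linear space. They support link, cut and exposing a path in $O(\log n)$ worst-case time, with $O(\log n)$ cluster changes. The path of a composite cluster is the edge-disjoint union of at most two paths of its children. Store its edges as the concatenation of their sequences, in either order. Updates still take $O(\log n)$ time, and the $k$ heaviest edges of a query path are found in $O(\log n+k)$ time.

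## Appendix B: Limits of Augmentation

Fix a perfect binary tree with $n=2^h-1$ nodes. We first show why our augmented values contain pointers.

Call an augmentation *$s$-flat* if each value holds at most $s\ge1$ entries, taken from the node's own entry and its children's values. A value may also hold arbitrary bits, but no pointers. A query starts at the root, follows child pointers, and may output only entries it has seen.

**Proposition 1.** *For every $s$-flat augmentation and $2s+1\le k\le n/2$, some threshold query with $k$ answers visits $\Omega((k/s)\log(n/k))$ nodes.*

*Proof.* Let $\sigma=2^a-1$ be the least number of this form above $s$, so $\sigma\le2s+1$. Let $q$ be the largest power of two with $q\sigma\le k$. Then $q2^a\le2k\le n$. Below each of the $q$ nodes of depth $\log q$, choose a subtree of size $\sigma$. Make its entries answers, and add any $k-q\sigma$ other answers.

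Each chosen subtree has an entry missing from the value at its root, and hence from every node outside it. The query must enter all these subtrees. It therefore follows $q=\Omega(k/s)$ disjoint paths, each with $h-a-\log q+1\ge\log(n/k)$ nodes. ∎

Taking $s=1$ shows that the $k\log(n/k)$ term is tight for the maximum augmentation of [20].

Next we show that Corollary 2 extends neither to two-sided priority ranges nor to counting. We use the counting argument of Borodin et al. [4].

**Proposition 2.** *Suppose each node computes its value deterministically from its entry and its children's values, using at most $t$ priority comparisons, where $1\le t\le n$. Then a deterministic comparison-based query needs $\Omega(n/t)$ comparisons in the worst case to decide whether some priority lies in a given interval. The same holds for counting the priorities above a threshold.*

*Proof.* Let $\sigma<2t$ be the least number of the form $2^a-1$ with $\sigma\ge t$. At most $n/t$ nodes lie above the subtrees of size $\sigma$, and together they make at most $n$ comparisons. The relative orders inside those subtrees have at most $\sigma^n$ possibilities. The construction therefore has at most $(4t)^n$ comparison transcripts.

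Some transcript thus defines a partial order with at least $n!/(4t)^n\ge(n/4et)^n$ linear extensions. A partial order whose largest antichain has size $w$ is a union of $w$ chains [15], and so has at most $w^n$ linear extensions. Hence there is an antichain of size $w\ge n/4et$.

Choose a linear extension in which this antichain is consecutive. Give its members priorities in $(1,2)$, earlier entries priorities below 1, and later entries priorities above 5. Query the interval $[3,4]$, or the threshold 3.

If the query makes fewer than $w/2$ comparisons, some member of the antichain takes part in none of them. Raising its priority to $3.5$ preserves every comparison of the construction and of the query, but changes the answer. ∎

In this model, polylogarithmic four-sided queries require a combine function of nearly linear worst-case cost, like the Union in the range tree of [20].
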